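# The number of vertices of mean-partition polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean-partition polytope of $n$ vectors in $R^d$ is the convex hull of the $d\times p$ matrices of part averages of the feasible partitions into $p$ nonempty parts. For fixed $d$ and $p\ge2$ we determine the order of its largest number of vertices, taken over all vectors and all constraints of a given class. For $d\ge2$ the order is $n^{(d+1)(p-1)-1}$, whether the part sizes are free, bounded or arbitrarily constrained. For $d=1$ it is $n$ with free or bounded sizes and $n^{\max\{1,p-2\}}$ with arbitrary constraints. We find the exact maximum for $p=2$, and for $d=1$ with free sizes.

**Keywords** Partition problems · Means · Polytopes · Vertex complexity · Power diagrams

## 1 Introduction

Let $A^1,\dots,A^n$ be vectors in $R^d$ and let $2\le p\le n$. By a *partition* we mean an ordered $p$-tuple $\pi=(\pi_1,\dots,\pi_p)$ of nonempty disjoint sets that cover $\{1,\dots,n\}$. Its *shape* is $(|\pi_1|,\dots,|\pi_p|)$. Put

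$$\bar A^S=\frac1{|S|}\sum_{i\in S}A^i,\qquad \bar A^\pi=(\bar A^{\pi_1},\dots,\bar A^{\pi_p})\in R^{d\times p}.\tag{1.1}$$

Given a nonempty set $\Gamma$ of shapes, call a partition *feasible* if its shape is in $\Gamma$. The *mean-partition polytope* is

$$\bar P^\Gamma=\operatorname{conv}\{\bar A^\pi:\pi\text{ is feasible}\}.\tag{1.2}$$

The *mean-partition problem* asks for a feasible partition that maximizes $g(\bar A^\pi)$; see [2, 8]. When $g$ is convex, it suffices to examine the vertices of $\bar P^\Gamma$. Replacing averages by sums gives the *sum-partition* polytope and problem.

We consider three classes of constraints. In the *size* problem $\Gamma$ contains all shapes. In a *bounded-shape* problem it is defined by lower and upper bounds on the part sizes. In a *constrained-shape* problem it is arbitrary. Let

$$M_{\rm size}(n,d,p)\le M_{\rm bd}(n,d,p)\le M_{\rm con}(n,d,p)\tag{1.3}$$

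be the largest numbers of vertices of $\bar P^\Gamma$, over all vectors and all $\Gamma$ in the respective class. In asymptotic statements about $n$, the numbers $d$ and $p$ are fixed.

Chang, Hwang and Rothblum [8] observed that for a single shape the mean-partition polytope is a rescaled sum-partition polytope. For several shapes no common rescaling is available, and they bound the number of vertices by adding over the shapes. For $d=1$ this gives $|\Gamma|\,p!$, which can have order $n^{p-1}$, and an example with four numbers shows that the bound need not be attained. This raises the question of how much is lost. Can many shapes simultaneously contribute many vertices to the common convex hull?

Earlier work gives upper bounds. The reduction of [8], together with results of [1, 5, 10] on partitions whose parts have disjoint convex hulls, gives $O(n^{d\binom p2})$. Extreme clusterings are induced by power diagrams [3, 7], and Borgwardt, Brieden and Gritzmann [6, Theorem 6] bound the number of power-diagram patterns by $O(n^{(d+1)p-1})$. For sum-partition polytopes with unrestricted shapes, Onn and Schulman [11] proved the bound $O(n^{d(p-1)-1})$, and Aviran and Onn [4] gave examples with $\Omega(n^{\lfloor(d-1)/2\rfloor p})$ vertices. We know of no earlier determination of the orders in (1.3).

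The purpose of this paper is to determine these orders. Throughout, let

$$D=(d+1)(p-1)-1.\tag{1.4}$$

In Sect. 2 we combine known arguments to get the upper bound $O(n^D)$. We then give a sufficient condition for a partition to beat the partitions of all shapes at once.

Sect. 3 contains the main result: for $d\ge2$, all three quantities in (1.3) are $\Theta(n^D)$. The exponent is that of the Onn–Schulman bound in dimension $d+1$, and for $p>d+2$ it exceeds the dimension $dp$ of the space containing the polytope. For instance, with $d=2$ and $p=5$, the unrestricted sum-partition polytope has $O(n^7)$ vertices, while the mean-partition polytope in $R^{10}$ can have order $n^{11}$. We also show that, for $d\ge2$, the worst-case order is $n^D$ for every $\Gamma$ containing a positive fraction of all shapes.

In Sect. 4 we find the exact maximum for $p=2$. In Sect. 5 we show that the line is exceptional: with bounded shapes there are only $O(n)$ vertices for every fixed $p$, and with arbitrary shapes the order is $n^{\max\{1,p-2\}}$. Sect. 6 applies the counts to convex objectives.

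## 2 Reduction of vertex counting to systems of affine functions

Call the vectors *generic* if distinct nonempty subsets of $\{1,\dots,n\}$ have distinct means.

**Lemma 2.1** *For every $\Gamma$, the largest number of vertices of $\bar P^\Gamma$ is attained by generic vectors.*

*Proof* Each vertex is the unique maximizer of a linear function over the finitely many points $\bar A^\pi$. After a small perturbation of the vectors, that function is maximized only at points close to the old vertex. So the number of vertices does not decrease. The nongeneric choices lie in finitely many proper subspaces and can be avoided. □

For generic vectors, each vertex comes from exactly one partition $\pi$. For a nonempty open set of matrices $C=(C^1,\dots,C^p)$, this partition is the unique feasible maximizer of

$$F_C(\rho)=\sum_{j=1}^p\langle C^j,\bar A^{\rho_j}\rangle .\tag{2.1}$$

The next proof joins the duality argument of [3, 5] to a hyperplane count of the kind used in [11].

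**Theorem 2.2** *With $m=n\binom p2$,*

$$M_{\rm con}(n,d,p)\le 2\sum_{k=1}^{D}\binom{m-1}{k}=O(n^D).\tag{2.2}$$

*Proof* Take generic vectors, and let $\pi$, of shape $(n_1,\dots,n_p)$, be the unique feasible maximizer of $F_C$. The transportation problem

$$\max\Big\{\sum_{i,j}z_{ij}\frac{\langle C^j,A^i\rangle}{n_j}:\ \sum_jz_{ij}=1,\ \sum_iz_{ij}=n_j,\ z\ge0\Big\}$$

has integer vertices, so the incidence matrix of $\pi$ is its only optimal solution. By strict complementary slackness [13, Sect. 7.9], there are numbers $u_i,b_j$ with $u_i+b_j\ge\langle C^j,A^i\rangle/n_j$, where equality holds exactly when $i\in\pi_j$. Hence the affine functions $\psi_j(X)=\langle C^j,X\rangle/n_j-b_j$ satisfy

$$\psi_j(A^i)>\psi_k(A^i)\qquad(i\in\pi_j,\ k\ne j).\tag{2.3}$$

Subtracting $\psi_p$ from all of them, we may assume $\psi_p=0$. The system $(\psi_1,\dots,\psi_{p-1})$ is then a point of $R^{D+1}$. The equations $\psi_j(A^i)=\psi_k(A^i)$ define $m$ hyperplanes through the origin. As (2.3) is an open condition, it holds throughout some open region of this arrangement, and that region determines $\pi$.

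There are at most $2\sum_{k=0}^D\binom{m-1}k$ regions [9]. At least two of them give no partition: one in which $\psi_1$ is largest at every $A^i$, and one in which $\psi_p$ is. □

Condition (2.3) only compares $\pi$ with partitions of the same shape. To compare it with all partitions we need a stronger relation. For real $a$ and $b$, write

$$a\succ b\quad\text{if}\quad a/r>b/s\ \text{ for all }r,s\in\{1,\dots,n\}.$$

This relation is transitive.

**Lemma 2.3** *Let $\pi$ be a partition, and suppose that affine functions $\phi_1,\dots,\phi_p$ on $R^d$ satisfy*

$$\sum_{i\in\pi_j}\phi_j(A^i)=0\qquad(j=1,\dots,p),\tag{2.4}$$

$$\phi_j(A^i)\succ\phi_k(A^i)\qquad(i\in\pi_j,\ k\neq j).\tag{2.5}$$

*Then $\pi$ is the unique maximizer of $G(\rho)=\sum_j\phi_j(\bar A^{\rho_j})$ over all partitions $\rho$. In particular, $\bar A^\pi$ is a vertex of $\bar P^\Gamma$ whenever $\Gamma$ contains the shape of $\pi$, and no other partition has the same matrix.*

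*Proof* By (2.4), $G(\pi)=0$. Let $\rho\ne\pi$. An element $i\in\pi_j\cap\rho_k$ contributes $\phi_k(A^i)/|\rho_k|$ to $G(\rho)$. By (2.5) this is at most $\phi_j(A^i)/|\rho_j|$, with strict inequality if $k\ne j$. Therefore

$$G(\rho)<\sum_{j=1}^p\frac1{|\rho_j|}\sum_{i\in\pi_j}\phi_j(A^i)=0 .$$

Finally, $G(\rho)$ is an affine function of $\bar A^\rho$. □

Being the unique maximizer of $G$ is preserved under small perturbations of the vectors. So the vectors in any application of Lemma 2.3 can afterwards be made distinct and rational, and then integer by scaling.

Our constructions depend on a parameter $t$. Within them, $n$ is fixed and $t\to\infty$. We write $a\ll b$ if $b>0$ and $a/b\to0$, and $a\sim b$ if $a/b\to1$. Each of the following implies $a\succ b$ for large $t$:

- (R1) $a>0>b$;
- (R2) $|b|\ll a$;
- (R3) $a\ge-a'$ and $b\le-b'$, where $0\le a'\ll b'$.

Each construction involves finitely many comparisons, so one value of $t$ serves for all of them.

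## 3 Mean-partition polytopes with $d\ge2$

We construct $D$ sequences of points that can be cut independently, so that every choice of cuts gives a vertex. A count of parameters suggests an obstacle: the $p$ equations (2.4) leave only $dp-1$ free parameters up to scaling, and this is less than $D$ when $p>d+1$. We overcome it by spacing some sequences so widely that the cut in such a sequence fixes a coefficient only within a very large range. That freedom is used to solve (2.4). Nested geometric scales play a related role in the zonotopes with large sections of Rörig, Witte and Ziegler [12].

Let $q=p-1$ and fix an integer $K\ge1$. Define integers by

$$a_1=0,\qquad b_j=a_j+2K(p-j),\qquad a_{j+1}=b_j+K+1\qquad(1\le j\le q),$$

and $h_j=(j-1)(K+1)$ for $1\le j\le p$. Put $\xi_j=t^{a_{j+1}}$ and $T=\xi_q$. Write points of $R^d$ as $(x,y)$ with $x\in R$ and $y\in R^{d-1}$, and let $e_1,\dots,e_{d-1}$ be the unit vectors of $R^{d-1}$. Each of the following sequences has $K$ points, indexed by $k=1,\dots,K$:

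$$\begin{aligned}
U_j&:\ (t^{a_j+k},\ T^{h_j}e_1) &&(1\le j\le q),\\
V_j&:\ (t^{b_j+k},\ 0) &&(2\le j\le q),\\
W_{j\ell}&:\ (\xi_j,\ T^{h_j+k}e_\ell) &&(1\le j\le q,\ 1\le\ell\le d-1).
\end{aligned}\tag{3.1}$$

There are $q+(q-1)+q(d-1)=D$ sequences. For each $j\le q$, add $f_j\ge0$ further copies of the first point of $W_{j1}$. Also add $f_p\ge1$ copies of

$$Z=(0,\ T^{h_p+1}e_1).$$

The total number of points is $n=DK+f_1+\dots+f_p$. We identify indices with their points.

A *cut vector* assigns numbers $u_j,v_j,w_{j\ell}\in\{1,\dots,K\}$ to the sequences $U_j,V_j,W_{j\ell}$. It defines a partition $\pi$ as follows.

- The first $u_j$ points of $U_j$ go to $\pi_p$, and the others to $\pi_j$.
- The first $v_j$ points of $V_j$ go to $\pi_{j-1}$, and the others to $\pi_j$.
- The first $w_{j\ell}$ points of $W_{j\ell}$ go to $\pi_j$, and the others to $\pi_p$.
- The further copies of the first point of $W_{j1}$ go to $\pi_j$, and the copies of $Z$ go to $\pi_p$.

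All parts are nonempty, and distinct cut vectors give distinct partitions.

**Lemma 3.1** *For large $t$, each of these $K^D$ partitions satisfies the hypotheses of Lemma 2.3.*

*Proof* Fix a cut vector and set $v_1=1$. For $j\le q$ put

$$\alpha_j=t^{a_j+u_j+1/2},\qquad \lambda_j=t^{b_j+v_j+1/2},\qquad \beta_j=\frac{\alpha_j}{\lambda_j}=t^{-2K(p-j)+u_j-v_j}.$$

Since $|u_j-v_j|\le K-1$, comparing exponents gives

$$1\ll\alpha_1\ll\lambda_1\ll\xi_1\ll\alpha_2\ll\dots\ll\alpha_q\ll\lambda_q\ll\xi_q=T,\tag{3.2}$$

$$\beta_1\ll\beta_2\ll\dots\ll\beta_q\ll1,\qquad \beta_j\lambda_{j+1}\ll\xi_j\quad(j<q).\tag{3.3}$$

For the last relation, note that the exponent of $\beta_j\lambda_{j+1}$ is at most

$$-2K(p-j)+(K-1)+a_{j+1}+2K(p-j-1)+K+\tfrac12=a_{j+1}-\tfrac12 .$$

Define $L_j(y)=\sum_{\ell=1}^{d-1}T^{-h_j-w_{j\ell}}y_\ell$ and

$$\phi_j(x,y)=\beta_jx-\alpha_j-\mu_jL_j(y)\quad(j\le q),\qquad \phi_p(x,y)=-x+\eta y_1,\tag{3.4}$$

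where

$$\mu_j=\frac{\sum_{\pi_j}(\beta_jx-\alpha_j)}{\sum_{\pi_j}L_j(y)},\qquad \eta=\frac{\sum_{\pi_p}x}{\sum_{\pi_p}y_1}.$$

These choices give (2.4). We estimate them next.

On $\pi_j$ we have $0\le L_j\le1$, with $L_j=1$ at the $w_{j1}$-th point of $W_{j1}$. So the denominator of $\mu_j$ lies between $1$ and $n$. The numerator is at least $\beta_j\xi_j-n\alpha_j$, and $\alpha_j\ll\beta_j\xi_j$ because $\lambda_j\ll\xi_j$. Every point of $\pi_j$ has $x\le\xi_j$, except for points of $V_{j+1}$, which have $x<\lambda_{j+1}$. By (3.3) the numerator is therefore $\ll\xi_j$. Thus

$$1\ll\alpha_j\ll\mu_j\ll\xi_j\le T.\tag{3.5}$$

The part $\pi_p$ contains $Z$ and the first point of $U_1$, so $0<\eta\le nT^{-h_p}$. Every point other than $Z$ has $x\ge t$ and $y_1\le T^{h_p-1}$. Hence

$$\phi_p\sim-x\quad\text{at every point other than }Z.\tag{3.6}$$

It remains to check (2.5) at each point.

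*The point $Z$.* Here $\phi_p>0$ and $\phi_j<0$ for $j\le q$, so (R1) applies.

*The $k$-th point of $V_j$.* Here $\phi_p<0$, and $\phi_i=\beta_i(x-\lambda_i)$ for $i\le q$. For $i<j$ we have $\lambda_i\ll x$, so $\phi_i\sim\beta_ix$. For $j<i\le q$ we have $x\ll\lambda_i$, so $\phi_i<0$. Finally, $\phi_j<0$ if $k\le v_j$, and $\phi_j\sim\beta_jx$ if $k>v_j$. By (3.3), (R1) and (R2), the function that dominates all others in the sense of $\succ$ is $\phi_{j-1}$ if $k\le v_j$ and $\phi_j$ if $k>v_j$. This agrees with $\pi$.

*Points of $U_j$ and $W_{j\ell}$.* Here $x\le\xi_j\le T$, and one coordinate of $y$ is at least $T^{h_j}$. If $i<j$, then $L_i(y)\ge T^{h_j-h_i-K}\ge T$, so

$$\phi_i\le x-\mu_iT,\qquad\text{where }x\ll\mu_iT.$$

If $j<i\le q$, then $\phi_i\le x-\alpha_i$, where $x\ll\alpha_i$. In both cases (3.6) and (R3) give $\phi_p\succ\phi_i$. By transitivity, we need only compare $\phi_j$ with $\phi_p$. For the $k$-th point of the sequence there are four cases, each settled by (3.6) and (R3).

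1. In $U_j$ with $k\le u_j$, we have $\phi_j\le x-\alpha_j$ and $x\ll\alpha_j$. So $\phi_p\succ\phi_j$.
2. In $U_j$ with $k>u_j$, we have $\alpha_j\ll x$ and $L_j(y)\le1/T$. By (3.3) and (3.5), $|\phi_j|\le\beta_jx+\alpha_j+\mu_j/T\ll x$. So $\phi_j\succ\phi_p$.
3. In $W_{j\ell}$ with $k\le w_{j\ell}$, we have $|\phi_j|\le\beta_j\xi_j+\alpha_j+\mu_j\ll\xi_j=x$. So $\phi_j\succ\phi_p$. This also covers the further copies.
4. In $W_{j\ell}$ with $k>w_{j\ell}$, we have $\phi_j\le x-\mu_jT$ and $x\ll\mu_jT$. So $\phi_p\succ\phi_j$.

In each case the dominating function belongs to the part containing the point. □

**Theorem 3.2** *Let $d\ge2$, $p\ge2$ and $n>D$. Then*

$$M_{\rm size}(n,d,p)\ge\Big\lfloor\frac{n-1}{D}\Big\rfloor^{D},$$

*and this many vertices can be obtained with distinct integer vectors. For fixed $d,p\ge2$, each of $M_{\rm size}$, $M_{\rm bd}$ and $M_{\rm con}$ is $\Theta(n^{(d+1)(p-1)-1})$.*

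*Proof* Apply Lemmas 3.1 and 2.3 with $K=\lfloor(n-1)/D\rfloor$, $f_1=\dots=f_q=0$ and $f_p=n-DK$. The matching upper bound is Theorem 2.2. □

The numbers $f_j$ allow us to move the construction to a prescribed set of shapes. This gives a lower bound that is proportional to the number of shapes.

**Theorem 3.3** *Fix $d,p\ge2$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all sufficiently large $n$. If every coordinate of every shape in $\Gamma$ is at least $\varepsilon n$, then there are vectors for which $\bar P^\Gamma$ has at least*

$$c\,|\Gamma|\,n^{d(p-1)-1}$$

*vertices, all of which are also vertices of the polytope of the size problem.*

*Proof* Put $s=\lfloor\varepsilon n/(D(d+2))\rfloor$ and $K=(d+2)s$. Then $2K\le DK\le\varepsilon n$, and $s$ has order $n$. By the pigeonhole principle, there are integers $z_1,\dots,z_q$ such that

$$\Gamma'=\{\nu\in\Gamma:\ z_j<\nu_j\le z_j+s\ \text{ for }j\le q\}$$

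has at least $|\Gamma|/\lceil n/s\rceil^q$ members. Let $K_1=K$ and $K_j=2K$ for $2\le j\le q$, and put

$$f_j=z_j+2s-K_j\quad(j\le q),\qquad f_p=n-DK-\sum_{j\le q}f_j .$$

Take any $\nu\in\Gamma'$. For $j\le q$ we have $f_j\ge\varepsilon n+s-2K\ge0$ and $f_j\le z_j<\nu_j$. Hence $f_p>\nu_p-DK\ge0$. So these values are admissible in the construction.

The partition defined by a cut vector has

$$|\pi_j|=f_j+K_j-u_j+\delta_j,\qquad \delta_j=\sum_\ell w_{j\ell}-v_j+v_{j+1}\qquad(j\le q),$$

where the term $v_j$ is omitted for $j=1$ and the term $v_{j+1}$ is omitted for $j=q$. Choose the $D-q=dq-1$ cuts $v_j$ and $w_{j\ell}$ arbitrarily in $\{1,\dots,s\}$. Then $1-s\le\delta_j\le ds$. For any $\nu\in\Gamma'$, the numbers

$$u_j=2s+\delta_j-(\nu_j-z_j)$$

lie in $\{1,\dots,K\}$ and give a partition of shape $\nu$. By Lemmas 3.1 and 2.3 we obtain $|\Gamma'|\,s^{dq-1}$ distinct vertices. As $\lceil n/s\rceil$ is bounded, the result follows. □

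**Corollary 3.4** *Fix $d,p\ge2$ and $\delta>0$. For sufficiently large $n$ and every $\Gamma$ with $|\Gamma|\ge\delta n^{p-1}$, the largest number of vertices of $\bar P^\Gamma$, over all choices of vectors, is $\Theta(n^D)$. The constants depend only on $d$, $p$ and $\delta$.*

*Proof* At most $p\varepsilon n^{p-1}$ shapes have a coordinate below $\varepsilon n$. Take $\varepsilon=\delta/(2p)$ and apply Theorem 3.3 to the remaining shapes of $\Gamma$. The vertices obtained remain vertices when the discarded shapes are restored. Theorem 2.2 gives the upper bound. □

For example, requiring every part size to be within one percent of $n/p$ does not lower the exponent.

## 4 Mean-partition polytopes with $p=2$

For two parts, Theorem 2.2 is exact. We use points on the moment curve, as in the partition counts of [1, 4], with geometrically growing parameters.

**Theorem 4.1** *For all $d\ge1$ and $n\ge2$,*

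$$M_{\rm size}(n,d,2)=M_{\rm bd}(n,d,2)=M_{\rm con}(n,d,2)=2\sum_{m=1}^d\binom{n-1}{m}.$$

*The maximum is attained in the size problem by $A^i=(t^i,t^{2i},\dots,t^{di})$ for large $t$.*

*Proof* Put $\tau_i=t^i$. Affine functions of $A^i$ are polynomials of degree at most $d$ in $\tau_i$. Call $k$ a *change* of $\pi$ if $k$ and $k+1$ lie in different parts. There are $2\binom{n-1}m$ partitions with $m$ changes. By Theorem 2.2, it suffices to verify the hypotheses of Lemma 2.3 whenever $1\le m\le d$.

By symmetry assume $n\in\pi_2$. Let the changes be $k_1<\dots<k_m$, so that $r=k_m$ is the largest element of $\pi_1$. Put

$$Q(\tau)=\prod_{s=1}^{m-1}\big(\tau-t^{k_s+1/2}\big),\qquad B_i=\prod_{s=1}^{m-1}\max\{\tau_i,t^{k_s+1/2}\}.$$

Then $Q(\tau_i)$ is negative when $i\in\pi_2$ and $i<r$, and positive otherwise. Also $|Q(\tau_i)|\sim B_i$. The numbers $B_i$ are nondecreasing in $i$ and satisfy

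$$B_i\ge\tau_i^{m-1},\qquad B_i=\tau_i^{m-1}\ \ (i\ge r),\qquad B_i\le t^{-(m-1)/2}\tau_r^{m-1}\ \ (i<r).\tag{4.1}$$

Let $\Lambda=t^{1/4}$ if $m=1$, and $\Lambda=t^{-1/4}$ if $m\ge2$. Define

$$\phi_1(\tau)=Q(\tau)(1-\tau/\gamma_1),\qquad \phi_2(\tau)=-\Lambda\tau^{m-1}(1-\tau/\gamma_2).$$

Here $\gamma_1$ is the average of $\tau_i$ over $\pi_1$ with weights $Q(\tau_i)$, and $\gamma_2$ is the average of $\tau_i$ over $\pi_2$ with weights $\tau_i^{m-1}$. Then (2.4) holds. For large $t$,

$$\tau_r/(2n)\le\gamma_1\le\tau_r,\qquad \tau_n/n\le\gamma_2\le\tau_n .$$

Consequently $\phi_1(\tau_i)\sim Q(\tau_i)$ for $i<r$, and $\phi_2(\tau_i)\sim-\Lambda\tau_i^{m-1}$ for $i<n$. We check (2.5) in four cases.

1. If $i<r$ and $i\in\pi_1$, then $\phi_1(\tau_i)>0>\phi_2(\tau_i)$, and (R1) applies.
2. If $i<r$ and $i\in\pi_2$, then $m\ge2$. We have $\phi_1(\tau_i)\sim-B_i$ and $\Lambda\tau_i^{m-1}\ll B_i$, so $\phi_2\succ\phi_1$ by (R3).
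3. If $i=r$, then (2.4) and (4.1) give $|\phi_1(\tau_r)|\le2nt^{-(m-1)/2}\tau_r^{m-1}\ll\Lambda\tau_r^{m-1}$. So $\phi_1\succ\phi_2$ by (R3).
4. If $i>r$, then $\tau_i/\gamma_1\ge t$, so $\phi_1(\tau_i)\le-\frac t2\tau_i^{m-1}$. Since $\phi_2(\tau_i)\ge-\Lambda\tau_i^{m-1}$, we get $\phi_2\succ\phi_1$ by (R3). □

## 5 Mean-partition polytopes with $d=1$

The following observation explains why the line differs from higher dimensions. In any dimension, let $\pi$ be the unique maximizer of $F_C$ in the size problem. Suppose $|\pi_k|\ge2$, and move a uniformly random element of $\pi_k$ to another part $\pi_j$. The expected mean of part $k$ is unchanged. So the expected change in $F_C$ is

$$\frac{\langle C^j,\bar A^{\pi_k}-\bar A^{\pi_j}\rangle}{|\pi_j|+1},$$

and it must be negative. It follows that the means of the parts with at least two elements are in convex position. On a line there can be at most two such parts.

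We now let $d=1$ and write $\theta^i$ for $A^i$. For the upper bounds, Lemma 2.1 allows us to assume that these numbers are generic and that $\theta^1<\dots<\theta^n$. For each vertex, with partition $\pi$, choose $C=(c_1,\dots,c_p)$ without zero coordinates such that $\pi$ is the unique feasible maximizer of $F_C$.

Interchanging $i\in\pi_j$ and $i'\in\pi_k$, where $i<i'$ and $j\ne k$, preserves the shape and must decrease $F_C$. Hence $c_j/|\pi_j|<c_k/|\pi_k|$. So the parts are intervals, and those with negative coefficients come first. We record three items:

- the left-to-right order $\sigma$ of the parts;
- the number $r\in\{0,\dots,p\}$ of negative coefficients;
- the vector $s$ of *breakpoints* $0=s_0<s_1<\dots<s_p=n$, where the $k$-th interval is $\{s_{k-1}+1,\dots,s_k\}$.

**Lemma 5.1** *Let $(\sigma,r,s)$ be the record of a vertex. Suppose a feasible partition into intervals has order $\sigma$ and breakpoints $s'$, with*

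$$s'_k\le s_k\ \ (k<r),\qquad s'_r=s_r,\qquad s'_k\ge s_k\ \ (k>r).$$

*Then $s'=s$.*

*Proof* The mean of an interval increases with each of its endpoints. So passing from $s$ to $s'$ raises no mean with a negative coefficient and lowers no mean with a positive one. Thus $F_C$ does not decrease, and uniqueness gives $s'=s$. □

That moving a breakpoint can raise both adjacent means is familiar in statistics as the Will Rogers phenomenon. Lemma 5.1 shows how strongly it limits the shapes of vertices.

**Theorem 5.2** *Let $n\ge p\ge2$.*

(a) $M_{\rm size}(n,1,p)=p!\,[(p-1)(n-p)+1]$.

(b) $M_{\rm bd}(n,1,p)\le p!\,[(p-1)(n-1)+2]$. *Hence $M_{\rm bd}(n,1,p)=\Theta(n)$ for fixed $p$.*

(c) $M_{\rm con}(n,1,p)=\Theta(n^{\max\{1,p-2\}})$ *for fixed $p$.*

*Proof* (a) When all shapes are feasible, Lemma 5.1 forces $s_k=k$ for $k<r$ and $s_k=n-p+k$ for $k>r$. So all intervals are singletons, except possibly two adjacent ones. For $n>p$, the number of such sequences of sizes is

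$$p+(p-1)(n-p-1)=(p-1)(n-p)+1.$$

The right-hand side is also correct for $n=p$. Multiplying by the $p!$ orders gives the upper bound.

For the lower bound take $\theta^i=t^i$, and fix $\sigma$ and $1\le r\le p-1$. Successively minimize the means of the parts in positions $1,\dots,r-1$ of $\sigma$. Then successively maximize those in positions $p,p-1,\dots,r+2$. Each step forces the part to be the singleton consisting of the smallest, respectively largest, remaining element.

The resulting face is a copy of the two-part polytope of $\theta^r,\dots,\theta^{n-p+r+1}$. These numbers are proportional to $t,t^2,\dots,t^{n-p+2}$. By the proof of Theorem 4.1, for large $t$ every division of them into two intervals gives a vertex of the face, and this vertex comes from only one partition. So all the partitions counted above give distinct vertices.

(b) Suppose two vertices have records $(\sigma,r,s)$ and $(\sigma,r,s')$ with $s_r=s'_r$. Define

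$$s''_k=\min\{s_k,s'_k\}\ \ (k\le r),\qquad s''_k=\max\{s_k,s_k'\}\ \ (k\ge r).$$

Lower and upper bounds on the differences $s_k-s_{k-1}$ are preserved by coordinatewise minima and maxima. So $s''$ is feasible, and Lemma 5.1 gives $s=s''=s'$. A vertex is therefore determined by $(\sigma,r,s_r)$. There is one value of $s_r$ for $r=0$, one for $r=p$, and at most $n-1$ for each other $r$. This proves the bound, and (a) gives the matching order.

(c) The case $p=2$ is in Theorem 4.1, so let $p\ge3$. Fix $\sigma$ and $r$, and choose $k\in\{1,\dots,p-1\}$ with $k\ne r$. By Lemma 5.1, two records with this $\sigma$ and $r$ cannot differ in $s_k$ alone. Hence there are at most $(p+1)!\,n^{p-2}$ vertices.

For the lower bound, describe a shape $\nu$ by its partial sums $s_k=\nu_1+\dots+\nu_k$. Let $\Gamma$ consist of the shapes for which $s_1+\dots+s_{p-1}$ takes its most frequent value. Then

$$|\Gamma|\ge\frac1{pn}\binom{n-1}{p-1}=\Omega(n^{p-2}).$$

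Take $\theta^i=-t^{-i}$. Given $\nu\in\Gamma$, let $\pi_k=\{s_{k-1}+1,\dots,s_k\}$, and put $c_1=0$ and $c_{k+1}=t^{s_k+1/2}$ for $1\le k<p$. Then $F_C(\pi)\ge-pt^{-1/2}$.

All terms of $F_C$ are nonpositive. If some $\rho_{k+1}$ contains an index at most $s_k$, then $F_C(\rho)\le-t^{1/2}/n$. For large $t$, every feasible maximizer $\rho$ therefore satisfies

$$\rho_1\cup\dots\cup\rho_k\supseteq\{1,\dots,s_k\}\qquad(1\le k<p).$$

The sum of the partial sums is constant on $\Gamma$, so all these inclusions are equalities, and $\rho=\pi$. Thus each shape in $\Gamma$ gives its own vertex. □

Adding over the shapes thus behaves very differently in the two regimes. For $d=1$ and $p\ge3$, only $O(n^{p-2})$ of the $\binom{n-1}{p-1}$ shapes can contribute to one polytope. For $d\ge2$, a positive fraction of the shapes can each contribute $\Omega(n^{d(p-1)-1})$ vertices, as the proof of Theorem 3.3 shows.

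## 6 Mean-partition problems with convex objectives

A standard adversary argument turns the vertex counts into bounds on the number of evaluations of the objective. Consider deterministic algorithms that know the vectors and $\Gamma$, evaluate a convex function $g:R^{d\times p}\to R$ at points of their choice, and must return an optimal feasible partition. Only evaluations are counted.

**Corollary 6.1** *If $\bar P^\Gamma$ has $V$ vertices, then $V$ evaluations suffice and $V-1$ are necessary in the worst case. For fixed $p\ge2$ and $d$, the worst-case number of evaluations for bounded-shape problems is therefore $\Theta(n)$ if $d=1$, and $\Theta(n^{(d+1)(p-1)-1})$ if $d\ge2$.*

*Proof* Evaluating $g$ at all vertices suffices. For necessity, run an algorithm on $g_0(X)=\operatorname{dist}(X,\bar P^\Gamma)$, and suppose it makes fewer than $V-1$ evaluations. Then some vertex $X^*$ is neither evaluated nor the matrix of the returned partition.

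Choose an affine function $\psi$, with Lipschitz constant at most $1/2$, that vanishes at $X^*$ and is negative on the rest of $\bar P^\Gamma$. Then $\psi<g_0$ at every point except $X^*$. For small $\varepsilon>0$, the convex function $g=\max\{g_0,\psi+\varepsilon\}$ agrees with $g_0$ at all evaluated points. Its only maximizer over $\bar P^\Gamma$ is $X^*$, so the algorithm fails on $g$. The orders follow from Theorems 3.2 and 5.2. □

All of these are worst-case results. The extremal vectors have coordinates of widely different magnitudes, and we do not know whether the exponent $D$ is attained, for all $d,p\ge2$, by integer vectors with polynomially bounded coordinates. Nor do we claim that Theorem 3.3 is sharp for sparse sets of shapes. With a single shape and $p=2$, determining the largest number of vertices is the classical $k$-set problem.
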